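# Instability of Equilibrium Portfolios for Smooth Ambiguity Preferences under Small Interim Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the equilibrium portfolio of a smooth-ambiguity investor who learns the drift of a stock survives a small disturbance. We study classical solutions of the equilibrium system of Guan, Liang and Xia. Take their closed-form solution with a non-neutral ambiguity attitude, and charge a levy $\varepsilon\theta(x)$ on wealth at one interim date. For generic smooth $\theta$ and every $\gamma>1/2$, the earlier selves have no family of solutions within $O(\varepsilon^\gamma)$ of the closed form in a local $C^2$ norm. The same holds for a small interim change of the ambiguity attitude. For a levy $\varepsilon(x-x_0)_+^n$ with $n\ge9$, there is no local solution with $2n/3+3$ or more derivatives. In the same model, an ambiguity-neutral investor responds to the levy by $O(\varepsilon)$ and keeps $n-2$ derivatives. At dates near the horizon, the negative results on levies extend to smooth solutions for general smooth non-neutral preferences and priors that allow both signs of the excess return.

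## 1 Introduction

Portfolio selection with an unobservable drift is a classical extension of the problem of Merton (1971). For expected utility it can be solved by filtering and martingale methods; see Karatzas and Zhao (2001). The smooth ambiguity preference of Klibanoff et al. (2005) replaces expected utility by
$$\mathbf E\big[\phi\big(\mathbf E[U(X_T)\mid\mathcal F^S_t,Z]\big)\,\big|\,\mathcal F^S_t\big],\tag{1.1}$$
where $Z$ is the drift, $X_T$ is terminal wealth and $\mathcal F_t^S$ is the price history. For nonlinear $\phi$ this criterion is time-inconsistent. Guan, Liang and Xia (2025), hereafter GLX, derive a system of equations for its equilibrium strategies in the sense of Björk et al. (2017). They solve it in closed form for a Gaussian prior, exponential $U$ and power $\phi$.

Their ansatz removes wealth from the system, so it cannot show how the equilibrium reacts to anything that depends on wealth. This paper asks whether that reaction is small when the disturbance is small. One would expect so, since each value function solves a diffusion equation. We find that the equilibrium condition reverses the sign of the diffusion for disturbances that vary quickly with wealth.

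Our results are the following.

- We identify one coefficient $\kappa$ that drives the instability, and a corresponding notion of critical point for smooth solutions. At a critical point, a generic smooth interim levy admits no response that is Hölder continuous with exponent above $1/2$ (Theorem 3.2). In particular, differentiable comparative statics fail.

- At a critical point, an explicit levy of degree $n\ge 9$ and of any size admits no local solution with $2n/3+3$ or more derivatives (Theorem 3.3). The backward Cauchy problem therefore cannot be solved with any fixed loss of derivatives.

- If the prior allows both signs of the excess return and $\phi$ is not affine, every solution that is smooth up to the horizon has critical points (Theorem 3.4).

- The closed-form solution of GLX has critical points at every interim date and every wealth level, unless the investor is ambiguity neutral. It is then also unstable under an interim change of $\phi$ alone (Theorem 4.1). The neutral investor is stable under levies (Proposition 4.2).

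These statements concern classical solutions and disturbances dated strictly before the horizon. We do not settle stability under a permanent change of $U$ or $\phi$.

Guan, Guo and Xia (2027) treat CRRA utilities within a class of affine strategies, where wealth again drops out. Bäuerle and Mahayni (2024) study the pre-commitment problem. For the equilibrium HJB equations introduced by Yong (2012), well-posedness with a controlled, uniformly elliptic diffusion is proved locally in time by Lei and Pun (2023). Lü et al. (2026a) prove it globally for costs that depend on the initial time. Here one Brownian motion drives two states, so ellipticity fails. For degenerate diffusions with non-exponential discounting, Lü et al. (2026b) give sufficient conditions for stability and construct examples without a continuous equilibrium. The instability below is different: it occurs at a smooth solution of a standard model, and it comes from the state dependence of the weights in (1.1).

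The closest phenomenon we know is the ill-posedness of the Hamilton–Jacobi systems of deterministic non-cooperative games; see Bressan (2011). Our method descends from the oscillatory solutions of Lax (1957) and from the use of approximate adjoint solutions and Baire's theorem by Hörmander (1960). Failure of Hölder dependence is the notion of ill-posedness used by Métivier (2005) and, with the same threshold $1/2$, by Lerner et al. (2018). Their theorems concern first-order systems and are not used here.

Section 2 sets up the equilibrium system and its perturbations. Section 3 states the general theorems, and Section 4 treats the closed-form solution. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Financial Market

After a change of units, the market of GLX has zero interest rate and unit volatility. The investor observes the cumulative excess return $Y$ and uses a feedback strategy $\pi$:
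$$Y_t=Zt+W_t,\qquad dX_t=\pi(t,X_t,Y_t)\,dY_t.$$
The drift $Z$ is independent of the Brownian motion $W$. Its prior $F_0$ integrates $e^{\delta z^2}$ for some $\delta>0$. For a family $f=(f^z)$ indexed by the support of $F_0$, write
$$\langle f\rangle\triangleq\int f^z\,F_0(dz).$$
The likelihood is $L^z(t,y)=e^{zy-z^2t/2}$. The posterior mean is $\beta=\langle zL\rangle/\langle L\rangle$, and $\beta_y$ is the posterior variance.

### 2.2 Smooth Ambiguity Preference and the Equilibrium System

Let $V=\phi\circ U$. We assume that $U$ and $V$ are smooth on $\mathbf R$, that $U',V'>0$ and $U''<0$, and that
$$a\triangleq-U''/U',\qquad A\triangleq-V''/V'$$
belong to $C_b^\infty$. This is the Fréchet space of functions on $\mathbf R$ whose derivatives of every order $j\geq0$ are bounded. Note that $A(x)=a(x)$ if and only if $\phi''(U(x))=0$.

Let $g^z(t,x,y)$ be the expected utility of $\pi$ given $Z=z$, and let $c^z=U^{-1}(g^z)$ be its certainty equivalent. Set
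$$D=\partial_y+\pi\partial_x,\qquad \mathcal S=\tfrac12\big(\partial_y^2+2\pi\partial_x\partial_y+\pi^2\partial_x^2\big),$$
$$\psi^z=L^zV'(c^z),\qquad b^z=z-a(c^z)Dc^z,\qquad K^z=D(c^z_x)+b^zc^z_x.$$
Thus $\psi^z$ is the weight given to the drift $z$, and $K^z$ is the marginal benefit of holding stock under that drift. The equations in the verification theorem of GLX (Theorem 3.5 and formula (3.5); we use the arXiv numbering) become
$$c^z_t+zDc^z+\mathcal Sc^z-\tfrac12a(c^z)(Dc^z)^2=0,\tag{2.1}$$
$$\langle\psi K\rangle=0,\tag{2.2}$$
with $c^z(T,x,y)=x$. The left side of (2.2) is affine in $\pi$ with slope $-B$, where
$$B\triangleq\big\langle\psi\,\big(a(c)c_x^2-c_{xx}\big)\big\rangle .$$
The strict second-order condition is $B>0$.

A *box at* $P_0=(t_0,x_0,y_0)$ is a set $O=[t_0-r,t_0]\times[x_0-r,x_0+r]\times[y_0-r,y_0+r]$ with $r>0$. The *order* of $\partial_t^i\partial_x^j\partial_y^l$ is $2i+j+l$.

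**Definition 2.1.** Let $k\ge2$. A pair $(c,\pi)$, Borel in $z$, is a *solution of class $k$* on $O$ if (2.1), (2.2) and $B>0$ hold on $O$, and:

(i) the derivatives of $c^z$ of order at most $k$ are continuous on $O$ and bounded there by a polynomial in $|z|$;

(ii) the derivatives of $\pi$ of order at most $k-2$ are continuous on $O$;

(iii) $\Psi^z\triangleq\sup_OL^z\cdot\sup_OV'(c^z)$ satisfies $\langle e^{2\delta z^2}\Psi\rangle<\infty$ for some $\delta>0$.

A solution is *smooth* if it is of every class.

Class 2 corresponds to the $C^{1,2,2}$ regularity used by GLX. We impose no lateral boundary conditions, which makes the negative results stronger.

### 2.3 Interim Perturbations

Fix a smooth solution $(c,\pi)$ on a box at $P_0$, where $0<t_0<T$, and fix any strictly smaller box $O$ at $P_0$. The selves after $t_0$ are unaffected and keep their strategy. The earlier selves seek a solution $(\tilde c,\tilde\pi)$ of one of two problems.

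- **Levy.** At date $t_0$, wealth $x$ is replaced by $x-\varepsilon\theta(x)$. The system is unchanged, and $\tilde c^z(t_0,x,y)=c^z(t_0,x-\varepsilon\theta(x),y)$.
- **Change of attitude.** The selves before $t_0$ keep $U$ but use $(1+\varepsilon\theta)V'$ in place of $V'$, so only $\phi$ changes. Here $\tilde c^z(t_0,\cdot)=c^z(t_0,\cdot)$.

A *threshold levy of degree $n\ge4$* is a function $\theta\in C_b^{n-1}$ that equals $(x-x_0)_+^n$ near $x_0$.

In either problem, let $\Delta_\theta(\varepsilon)$ be the infimum of
$$\sup_O|\tilde\pi-\pi|+\sup_z\sup_O\frac1{1+z^2}\sum_{j+l\le2}\big|\partial_x^j\partial_y^l(\tilde c^z-c^z)\big|\tag{2.3}$$
over all solutions of class 2 on $O$. We set $\Delta_\theta(\varepsilon)=\infty$ if there is none.

## 3 Instability and Nonexistence Theorems

Define
$$M^z\triangleq\psi^z\,(A-a)(c^z)\,Dc^z,\qquad\kappa\triangleq\frac{\langle MK\rangle}{B}.\tag{3.1}$$
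The factor $(A-a)(c^z)Dc^z$ is the rate at which a price increase lowers the weight of $z$, beyond the change made by an expected utility investor. By (2.2), $\kappa$ is a positive multiple of the weighted covariance between this rate and $K^z$. It vanishes under ambiguity neutrality.

**Definition 3.1.** The point $P_0$ is *critical* if, at $P_0$,
$$\pi=0,\qquad\pi_y\ne0,\qquad\langle\psi c_x\rangle\ne0,\qquad\kappa\ne0 .$$

**Theorem 3.2 (Instability).** *Let $P_0$ be a critical point of a smooth solution, and consider the levy.*

*(a) If $\theta$ is a threshold levy and $\gamma>1/2$, then $\Delta_\theta(\varepsilon)\ge\varepsilon^\gamma$ for all small $\varepsilon>0$.*

*(b) For all $\theta$ outside a meagre subset of $C_b^\infty$,*
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-\gamma}\Delta_\theta(\varepsilon)=\infty\quad\text{for every }\gamma>1/2.\tag{3.2}$$

*Proof.* See Appendix B. ∎

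The next theorem does not assume that the perturbed solution is close to the original one.

**Theorem 3.3 (Nonexistence).** *Let $P_0$ be a critical point of a smooth solution. Let $\theta$ be a threshold levy of degree $n\ge9$, and let $\varepsilon\ne0$. If $k\ge2n/3+3$, the levy problem has no solution of class $k$ on any box at $P_0$.*

*Proof.* See Appendix C. ∎

The mechanism is as follows. Linearize the system and freeze its coefficients at $P_0$. A disturbance with frequency $h^{-2}$ in $x$ and $p/h$ in $y$ is then multiplied in size by $e^{\operatorname{Re}\mu\,(t_0-t)/h^2}$, where
$$\mu=\lambda-\tfrac12p^2,\qquad\lambda^2-i\kappa\lambda+i\kappa p^2=0.\tag{3.3}$$
If $\kappa=0$, then $\mu=-p^2/2$, the usual diffusive damping. If $\kappa\ne0$, one root is $\lambda=p^2+O(p^4)$ as $p\to0$, so $\mu=+p^2/2+O(p^4)$. Each self then overcorrects for the deviations of her successors. Appendix A turns this calculation into an estimate for the actual system.

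**Theorem 3.4 (Existence of Critical Points).** *Suppose that $F_0$ charges both $(-\infty,0)$ and $(0,\infty)$, and let $y_1$ be the unique zero of $\beta(T,\cdot)$. Suppose that $\phi''(U(x_0))\ne0$. Let $(c,\pi)$ be a smooth solution on a box at $(T,x_0,y_1)$ with $c^z(T,x,y)=x$. Then for every $t_0<T$ close enough to $T$ there is $y_0$ such that $(t_0,x_0,y_0)$ is critical.*

*Proof.* See Appendix D. ∎

For such priors and any non-affine $\phi$, either there is no smooth solution, or every smooth solution is subject to Theorems 3.2 and 3.3.

## 4 The Gaussian Prior: A Special Case

### 4.1 The Closed-Form Solution

Let $F_0=N(\beta_0,\sigma_0^2)$ with $\sigma_0>0$, let $U(x)=-e^{-x}$, and let $\phi'(u)=(-u)^{\alpha-1}$. Risk aversion is set to one by the choice of monetary unit, so $a=1$ and $A=\alpha$. The posterior variance and mean are
$$\zeta(t)=(\sigma_0^{-2}+t)^{-1},\qquad\beta=\zeta(t)(y-y_0),\qquad y_0\triangleq-\beta_0/\sigma_0^2 .$$

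We use the following result of GLX (Lemma 5.3, Proposition 5.4 and the formulas after it). There is $\alpha^*<0$ such that, for $\alpha>\alpha^*$, the system has the solution
$$c^z=x-\tfrac12m_1\beta^2-m_2\beta z-\tfrac12m_3z^2-m_6,\qquad\pi=(a_1+\zeta m_1)\beta,\tag{4.1}$$
where the $m_i$ are smooth functions on $[0,T]$ that vanish at $T$. With $\nu=-\zeta m_2$ and $R=\zeta^{-1}-\alpha m_3$,
$$\zeta a_1=\frac{(1-\nu)(1-\alpha\nu)}R,\qquad\nu'=-(1-\nu)\zeta a_1,\qquad m_3'=2\nu-\nu^2.\tag{4.2}$$
Moreover, on $[0,T)$,
$$0<\nu<\frac1{\alpha\vee1},\qquad m_3<0,\qquad R>0,\qquad m_1\ge0.\tag{4.3}$$
GLX verify the equilibrium property when also $\alpha>1-1/(2\sigma_0^2T)$, which covers every ambiguity-averse investor.

### 4.2 Ambiguity-Sensitive Investors

The measure $\psi^zF_0(dz)$ is proportional to a Gaussian law $N(\bar z,1/R)$. Hence Definition 2.1(iii) holds on small boxes, and (4.1) is a smooth solution there. From (4.1), $Dc^z=a_1\beta+\nu z$ and $B=\langle\psi\rangle$. Equation (2.2) then gives
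$$K^z=(1-\nu)(z-\bar z),\qquad\bar z=\frac{a_1\beta}{1-\nu},\qquad\kappa=\frac{(\alpha-1)\nu(1-\nu)}{R}.\tag{4.4}$$

**Theorem 4.1.** *Let $\alpha>\alpha^*$, $\alpha\ne1$, $t_0\in(0,T)$ and $x_0\in\mathbf R$.*

*(a) The point $(t_0,x_0,y_0)$ is critical for (4.1), so Theorems 3.2 and 3.3 apply.*

*(b) For the change of attitude at this point, (3.2) also holds for all $\theta$ outside a meagre subset of $C_b^\infty$.*

*Proof.* See Appendix E. ∎

### 4.3 The Ambiguity-Neutral Investor

The instability is caused by the ambiguity attitude, and not by the degenerate diffusion or the norm (2.3) alone.

**Proposition 4.2.** *In the model of Section 4.1, let $\alpha=1$ and $\theta\in C_b^k$ with $k\ge3$. On small boxes and for small $\varepsilon$, the levy problem has a solution of class $k-1$, and $\Delta_\theta(\varepsilon)=O(\varepsilon)$.*

*Proof.* See Appendix F. ∎

For example, take a small threshold levy of degree 30. For $\alpha=1$ there is a solution of class 28. For every other $\alpha>\alpha^*$, however close to 1, there is none of class 23.

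## Appendix A. A Duality Estimate

Let $P_0$ be critical, and put $\pi_1=\pi_x(P_0)$ and $\pi_2=\pi_y(P_0)$. All coefficients refer to the unperturbed solution. We write $\mathrm{poly}$ for a polynomial in $|z|$. A smooth family is *tame* if each of its derivatives is bounded by $\mathrm{poly}$, and *$\Psi$-tame* if each is bounded by $\Psi^z\,\mathrm{poly}$.

The linearizations of (2.1) and (2.2) in a direction $(v^z,\rho)$ are
$$f_1=(\partial_t+\mathcal S)v+K\rho+bDv+(\cdot)v,\tag{A.1}$$
$$f_2=\langle\psi(D(v_x)+bv_x)\rangle-B\rho+\langle(\cdot)Dv+(\cdot)v\rangle.\tag{A.2}$$
Here $(\cdot)$ denotes a coefficient that is tame in (A.1) and $\Psi$-tame inside brackets. For small $h>0$, set
$$t=t_0-h^2s,\qquad x=x_0+h\xi,\qquad y=y_0+h\eta,$$
$$\Phi=x-x_0-\pi_1(x-x_0)(y-y_0)-\tfrac12\pi_2(y-y_0)^2+\tfrac12\pi_2(t-t_0),$$
$$e_h=e^{i\Phi/h^2}=\exp\big(i\xi/h-i\pi_1\xi\eta-\tfrac i2\pi_2(\eta^2+s)\big).$$
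Integrals are taken in $(s,\xi,\eta)$ over $s\ge0$. By the implicit function theorem, there is an open interval $I\subset(0,\infty)$ on which (3.3) has a smooth simple root $\lambda(p)$ with $\operatorname{Re}\mu(p)>0$. In particular, $\lambda\ne0$ on $I$.

**Lemma A.1.** *Let $w_1\in C_c^\infty(-1,1)$, $w_2\in C_c^\infty(I)$ and $N\ge1$. For small $h$ there are smooth functions $G_h^z$ and $H_h$ of $(s,\xi,\eta)$ with the following properties.*

*(i) They are supported in $\{|\xi|<1,\ s+|\eta|\le h^{-1/2}\}$. For all $j,l$, uniformly in $h$,*
$$|\partial_\xi^jG_h^z|\le\Psi^z\,\mathrm{poly}\cdot(1+s+|\eta|)^{-l},\qquad|\partial_\xi^jH_h|\le C(1+s+|\eta|)^{-l}.$$

*(ii) As $h\to0$, pointwise,*
$$G_h^z\to-\kappa\psi^z(P_0)\,w_1(\xi)\int w_2(p)\frac p\lambda e^{-\mu s-ip\eta}dp,\qquad H_h\to\kappa\, w_1(\xi)\int w_2(p)e^{-\mu s-ip\eta}dp .$$

*(iii) If $(v,\rho)$ satisfies Definition 2.1(i)–(ii) on $O$ with $k=2$, then*
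$$\Big|\iint_{s=0}\bar e_h\langle G_hv\rangle-h^2\iiint\bar e_h\big(\langle G_hf_1\rangle+hH_hf_2\big)\Big|\le C_Nh^N\sup_{z,O}\big(e^{-\delta z^2}|v^z|+|\rho|\big).\tag{A.3}$$

*Proof.* **Step 1: an additional unknown.** Let $u=\langle\psi v\rangle$. Since $D\psi=(z-A(c)Dc)\psi$, we have $b\psi-D\psi=M$. Also $\mathcal S(\psi v)=\psi\mathcal Sv+D\psi\,Dv+v\mathcal S\psi$. Using $\langle\psi K\rangle=0$, we obtain
$$\langle\psi f_1\rangle=(\partial_t+\mathcal S)u+\langle MDv\rangle+\langle(\cdot)v\rangle,\tag{A.4}$$
$$f_2=D(u_x)+\langle Mv_x\rangle-B\rho+\langle(\cdot)Dv+(\cdot)v\rangle.\tag{A.5}$$
We regard (A.1), (A.4) and (A.5) as a system for $(v,u,\rho)$.

**Step 2: rescaling.** Conjugation by $e_h$ transforms
$$hD\ \text{ into }\ \partial_\eta+\pi\partial_\xi+ih^{-1}D\Phi,\qquad h^2\partial_x\ \text{ into }\ i\Phi_x+h\partial_\xi,\qquad h^2\partial_t\ \text{ into }\ -\partial_s+\tfrac i2\pi_2 .$$
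For fixed $(s,\xi,\eta)$ we have $\pi=O(h)$, $D\Phi=O(h^2)$, $\Phi_x=1+O(h)$ and $D\pi=\pi_2+O(h)$. Because $\mathcal S=\frac12D^2-\frac12(D\pi)\partial_x$, the operator $h^2(\partial_t+\mathcal S)$ becomes $-\partial_s+\frac12\partial_\eta^2+O(h)$.

Write $(v,u,\rho)=e_h(\hat v,h\hat u,h^{-2}\hat\rho)$. The system becomes
$$\mathcal L_h(\hat v,\hat u,\hat\rho)=\bar e_h\big(h^2f_1,\ h\langle\psi f_1\rangle,\ h^2f_2\big).\tag{A.6}$$
By Taylor's formula, $\mathcal L_h=\sum_{j\le N}h^j\mathcal L_j+O(h^{N+1})$. The coefficients of $\mathcal L_j$ are polynomials in $(s,\xi,\eta)$. The coefficients of the remainder and their derivatives grow polynomially in these variables, with the same bounds in $z$ as above. With $K,M,B$ evaluated at $P_0$,
$$\mathcal L_0(\hat v,\hat u,\hat\rho)=\begin{pmatrix}-\hat v_s+\frac12\hat v_{\eta\eta}+K\hat\rho\\ -\hat u_s+\frac12\hat u_{\eta\eta}+\langle M\hat v_\eta\rangle\\ i\hat u_\eta+i\langle M\hat v\rangle-B\hat\rho\end{pmatrix}.$$
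We take transposes for the bilinear integral pairing, in which the first component is also integrated against $F_0$.

**Step 3: the leading transposed system.** Let $\mathcal T$ be the space of triples
$$\chi=(\chi_1^z,\chi_2,\chi_3)=\int_Ie^{-\mu(p)s-ip\eta}\,q(s,\xi,p)\,dp .$$
Here $q=(q_1^z,q_2,q_3)$ is a polynomial in $s$ whose coefficients are smooth and supported in $\operatorname{supp}w_1\times\operatorname{supp}w_2$. The coefficients of $q_1$ are $\Psi$-tame.

Multiplication of $\chi$ by $\eta$ replaces $q$ by $-i(\partial_p-\mu's)q$. Thus $\mathcal T$ is stable under differentiation and under multiplication by polynomials, and hence under every $\mathcal L_j^{\mathsf T}$. Since $\operatorname{Re}\mu$ has a positive minimum on $\operatorname{supp}w_2$, its elements decay faster than any power of $s+|\eta|$.

On amplitudes, $\mathcal L_0^{\mathsf T}$ acts by
$$q\mapsto\Big((\partial_s-\lambda)q_1+iM(pq_2+q_3),\ \ (\partial_s-\lambda)q_2-pq_3,\ \ \langle Kq_1\rangle-Bq_3\Big).$$
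By (3.3), it annihilates
$$q^{(0)}=w_1(\xi)w_2(p)\,\big(M^z,\ -\kappa p/\lambda,\ \kappa\big).$$

We claim that $\mathcal L_0^{\mathsf T}$ maps $\mathcal T$ onto $\mathcal T$. Given an amplitude $(r_1,r_2,r_3)$, first solve
$$(\partial_s-\lambda)\binom{q_0}{q_2}+\begin{pmatrix}i\kappa&i\kappa p\\-p&0\end{pmatrix}\binom{q_0}{q_2}=\frac1B\binom{\langle Kr_1\rangle+i\kappa r_3}{-pr_3}.$$
The eigenvalues of the matrix are the two distinct roots of (3.3), so it is smoothly diagonalizable on $I$. The system splits into two scalar equations $(\partial_s-\ell)f=r$, with $\ell\equiv0$ in one and $\ell$ nowhere zero in the other. Both have polynomial solutions, namely $\int_0^sr$ and $-\sum_{j\ge0}\ell^{-j-1}\partial_s^jr$.

Now put $q_3=q_0-r_3/B$, and let $q_1$ be the polynomial solution of
$$(\partial_s-\lambda)q_1=r_1-iM(pq_2+q_3).$$
The polynomial $\langle Kq_1\rangle/B-q_0$ is annihilated by $\partial_s-\lambda$, so it is zero. This proves the claim.

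**Step 4: conclusion.** Let $\chi^{(0)}$ have amplitude $q^{(0)}$. By Step 3, choose $\chi^{(j)}\in\mathcal T$ successively so that
$$\mathcal L_0^{\mathsf T}\chi^{(j)}=-\sum_{l=1}^j\mathcal L_l^{\mathsf T}\chi^{(j-l)},\qquad1\le j\le N.$$
Take a smooth cutoff $\varphi(s,\eta)$ equal to one near the origin and supported in $|s|+|\eta|\le1$. Set
$$\chi=\varphi(h^{1/2}s,h^{1/2}\eta)\sum_{j\le N}h^j\chi^{(j)} .$$
In the original variables its support shrinks to $P_0$. By rapid decay, $\mathcal L_h^{\mathsf T}\chi=O\big(h^N(1+s+|\eta|)^{-3}\big)$, with an additional factor $\Psi^z\,\mathrm{poly}$ in the first component.

Pair (A.6) with $h\chi$ and integrate by parts. The only boundary term is $h\iint_{s=0}(\langle\chi_1\hat v\rangle+\chi_2\hat u)$. This gives (A.3) with
$$G_h^z=\chi_2\psi^z+h\chi_1^z,\qquad H_h=\chi_3 .$$
Properties (i) and (ii) follow from the construction. ∎

## Appendix B. Proof of Theorem 3.2

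**Step 1: a necessary inequality.** Let $(\tilde c,\tilde\pi)$ be a perturbed solution at distance $d$ in the sense of (2.3). Put $v=\tilde c-c$ and $\rho=\tilde\pi-\pi$. Let $\mathbf j$ be the vector formed by $\rho$ and the spatial derivatives of $v$ of order at most two.

Subtract the two systems and use Taylor's formula with integral remainder. Then $f_1$ is a quadratic form in $\mathbf j$, and $f_2$ is the $F_0$-integral of another. For $0\le\tau\le1$,
$$V'(c+\tau v)\le e^{\|A\|_\infty d(1+z^2)}V'(c).$$
By Definition 2.1(iii), there is therefore $d_0>0$ such that $|f_1|\le\mathrm{poly}\cdot d^2$ and $|f_2|\le Cd^2$ whenever $d\le d_0$.

At $t=t_0$ we have $v=-\varepsilon\theta c_x+O(\varepsilon^2\,\mathrm{poly})$. Define
$$\Lambda_h(\theta)=\iint_{s=0}\bar e_h\,\theta(x)\langle G_hc_x\rangle.$$
Apply (A.3) and take the infimum over solutions. If $\Delta=\Delta_\theta(\varepsilon)<d_0$, then
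$$\varepsilon|\Lambda_h(\theta)|\le C_NC_\theta\big(\varepsilon^2+\Delta^2+h^N\Delta\big).\tag{B.1}$$
This holds for $h$ small depending on $N$, and $\varepsilon$ small depending on $\theta$.

**Step 2: the functional $\Lambda_h$.** We have
$$\Lambda_h(\theta)=\int\theta(x_0+h\xi)e^{-i\xi/h}\Gamma_h(\xi)\,d\xi,\qquad\Gamma_h(\xi)=\int e^{i\pi_1\xi\eta+i\pi_2\eta^2/2}\langle G_hc_x\rangle\big|_{s=0}\,d\eta .$$
By Lemma A.1, the $\Gamma_h$ are supported in $(-1,1)$ and bounded in every $C^j$. They converge to a function $\Gamma_0$, which is $w_1$ times a continuous function that does not depend on $w_1$ or $N$. Since $\pi_2\ne0$, Fresnel's formula gives
$$\Gamma_0(0)=C\,\kappa\,\langle\psi c_x\rangle(P_0)\,w_1(0)\int w_2(p)\frac p\lambda e^{-ip^2/(2\pi_2)}dp,\qquad C\ne0 .$$
Take $w_2$ to be a narrow nonnegative bump, and then $w_1$ a narrow nonnegative bump with $w_1(0)=1$. Then $\Gamma_0(0)\ne0$ and $\int\Gamma_0\ne0$.

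For a threshold levy, $n+2$ integrations by parts on $(0,\infty)$ give
$$\Lambda_h(\theta)=h^n\int_0^\infty\xi^ne^{-i\xi/h}\Gamma_h\,d\xi=h^{2n+1}\big((-i)^{n+1}n!\,\Gamma_0(0)+o(1)\big).\tag{B.2}$$
For $\theta_h(x)=e^{i(x-x_0)/h^2}$ we have $\Lambda_h(\theta_h)\to\int\Gamma_0$. In particular, for small $h$,
$$|\Lambda_h(\theta_h)|\ge h^6,\qquad\|\theta_h\|_{C_b^j}\le C_jh^{-2j}.\tag{B.3}$$

**Step 3: proof of (a).** We may assume $\gamma\le1$. Choose $N$ with $(2n+1)/(2N)<\gamma-1/2$, and put $h=\varepsilon^{1/(2N)}$. If $\Delta_\theta(\varepsilon)<\varepsilon^\gamma$, then (B.1) and (B.2) give
$$\varepsilon^{1+(2n+1)/(2N)}\le C\varepsilon^{\gamma+1/2}.$$
This is false for small $\varepsilon$.

**Step 4: proof of (b).** For each $N$, choose $h_N\le1/(N+1)$ so small that (B.1) and (B.3) apply and $C_N\le1/h_N$. Let $\Lambda^N$ be the corresponding continuous linear functional on $C_b^\infty$.

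Suppose that $\theta$ violates (3.2), so that $\Delta_\theta(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma\in(1/2,1]$. Taking $\varepsilon=h_N^{N/\gamma}$ in (B.1) gives, for large $N$,
$$|\Lambda^N(\theta)|\le C_\theta'\,h_N^{(2-1/\gamma)N-1}.$$
Hence $\sup_Nh_N^{-\sqrt N}|\Lambda^N(\theta)|<\infty$.

If such $\theta$ formed a non-meagre set, the Banach–Steinhaus theorem would give $j$ and $C$ with
$$|\Lambda^N(\theta)|\le Ch_N^{\sqrt N}\|\theta\|_{C_b^j}\quad\text{for all }N\text{ and }\theta .$$
Applied to the real and imaginary parts of $\theta_{h_N}$, this contradicts (B.3) for large $N$. ∎

## Appendix C. Proof of Theorem 3.3

It suffices to treat $k=\lceil2n/3\rceil+3$, and then $k\le n$. Suppose that a solution of class $k$ exists, and define $v,\rho,\mathbf j$ as in Appendix B.

**Step 1: vanishing at $P_0$.** We claim that all derivatives of $v$ of order at most $k-1$, and of $\rho$ of order at most $k-3$, vanish at $P_0$. We use induction on the number $i$ of time derivatives. For $v$ and $i=0$, the claim holds because $\theta$ vanishes to order $n\ge k$ at $x_0$.

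Since $B>0$, equation (2.2) expresses $\pi$ through the spatial derivatives of $c$ of order at most two. The same formula holds for $(\tilde c,\tilde\pi)$. Differentiating it shows that the claim for $v$ with at most $i$ time derivatives implies the claim for $\rho$ with at most $i$. Differentiating (2.1) then gives the claim for $v$ with $i+1$.

**Step 2: the quadratic terms.** Put $\varrho=|t-t_0|^{1/2}+|x-x_0|+|y-y_0|$. Taylor's formula, first in space and then in time, gives
$$|\partial_x^l\mathbf j|\le\mathrm{poly}\cdot\varrho^{k-3-l},\qquad0\le l\le k-3 .$$
The ranges of $c^z$ and $\tilde c^z$ on the box are intervals with the common point $c^z(P_0)$. Therefore
$$L^zV'(c^z+\tau v^z)\le\Psi^z+\tilde\Psi^z,\qquad 0\le\tau\le1,$$
where $\tilde\Psi$ is the bound of Definition 2.1(iii) for $\tilde c$. So the coefficients of the two quadratic forms of Appendix B, and their $x$-derivatives up to order $k-3$, are bounded by $\mathrm{poly}$ and $(\Psi+\tilde\Psi)\,\mathrm{poly}$ respectively. For $l\le k-3$ it follows that
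$$|\partial_x^lf_1|\le\mathrm{poly}\cdot\varrho^{2k-6-l},\qquad|\partial_x^lf_2|\le C\varrho^{2k-6-l}.$$

**Step 3: contradiction.** On the support of the test functions, $\varrho\le Ch(1+s+|\eta|)$. Thus $\partial_\xi^lf_1$ and $\partial_\xi^lf_2$ are $O(h^{2k-6})$, up to polynomial factors that Lemma A.1(i) absorbs. Integrate by parts $k-3$ times against $e^{-i\xi/h}$. The triple integral in (A.3) is then $O(h^{3k-9})$. With $N=3k$ we obtain
$$\iint_{s=0}\bar e_h\langle G_hv\rangle=O(h^{3k-7})=O(h^{2n+2}).\tag{C.1}$$
On the other hand, near $P_0$,
$$v^z(t_0,x,y)=-\varepsilon(x-x_0)_+^n\int_0^1c_x^z\big(t_0,x-\tau\varepsilon(x-x_0)^n,y\big)\,d\tau .$$
The last integral is tame and equals $c_x^z$ at $P_0$. The calculation of (B.2) therefore applies with the same $\Gamma_0$. The left side of (C.1) has modulus $|\varepsilon|h^{2n+1}(n!\,|\Gamma_0(0)|+o(1))$, a contradiction. ∎

## Appendix D. Proof of Theorem 3.4

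The function $\beta(T,\cdot)$ increases strictly from the infimum to the supremum of the support of $F_0$, so $y_1$ is well defined. At $t=T$ we have $Dc^z=\pi$, $K^z=z-a(x)\pi$ and $B=a(x)\langle\psi\rangle$. Hence $\pi=\beta/a(x)$ and $\pi_y>0$ there. The implicit function theorem gives a smooth curve $y(t)$ with $y(T)=y_1$ and $\pi(t,x_0,y(t))=0$. Along it, $\pi_y>0$ and $\langle\psi c_x\rangle>0$ for $t$ near $T$.

At $t=T$ the factor $(A-a)(c^z)Dc^z$ does not depend on $z$. So $\kappa(T,\cdot,\cdot)=0$ by (2.2). Also, (2.1) gives $c_t^z=-z\pi+\frac12a\pi^2$ at $t=T$. At the point $(T,x_0,y_1)$ we therefore have
$$Dc^z=0,\qquad K^z=z,\qquad\langle\psi z\rangle=0,\qquad\partial_t(Dc^z)=-z\pi_y+\pi_t .$$
It follows that
$$\frac d{dt}\kappa(t,x_0,y(t))\Big|_{t=T}=-\frac{(A-a)\,\pi_y\,\langle\psi z^2\rangle}{a\langle\psi\rangle}=-\frac{A(x_0)-a(x_0)}{a(x_0)^2}\,\beta_y(T,y_1)^2\ne0 .$$
Hence $\kappa\ne0$ on the curve for $t<T$ close to $T$. ∎

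## Appendix E. Proof of Theorem 4.1

At $y=y_0$ we have $\pi=0$, $\pi_y=\zeta(a_1+\zeta m_1)>0$ and $c_x^z=1$. By (4.3) and (4.4), $\kappa\ne0$. This proves (a). We prove (b) in three steps.

**Step 1: a necessary inequality.** For the change of attitude, $v=0$ at $t_0$. As in Appendix B,
$$|f_1|\le\mathrm{poly}\cdot d^2,\qquad f_2=-\varepsilon\langle\psi\,\theta(c)K\rangle+O(\varepsilon d+d^2).$$
So (B.1) holds with
$$\Lambda_h(\theta)=h^3\iiint\bar e_hH_h\,\langle\psi\,\theta(c)K\rangle .$$
By Step 4 of Appendix B, it remains to find $w_1,w_2$ and $\theta_h$ that satisfy (B.3).

**Step 2: an oscillating attitude.** Completing the square in (4.1) gives $c^z=c_*+\frac12|m_3|(z-z_*)^2$, where
$$z_*=-\frac{m_2\beta}{m_3},\qquad c_*=x-m_6-\frac12\Big(m_1-\frac{m_2^2}{m_3}\Big)\beta^2 .$$
Take $\theta_h(x)=\exp\big(i(x-c_*(P_0))/h^2\big)$, and put $\iota=i|m_3|/(Rh^2)$. By (4.4) and a Gaussian integration,
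$$\frac{\langle\psi\,\theta_h(c)K\rangle}{\langle\psi\rangle}=(1-\nu)\,\theta_h(c_*)\,\frac{\iota\,(\bar z-z_*)}{(1-\iota)^{3/2}}\exp\Big(\frac{R\iota(\bar z-z_*)^2}{2(1-\iota)}\Big).$$
Here
$$\bar z-z_*=\Big(\frac{a_1}{1-\nu}+\frac{m_2}{m_3}\Big)\zeta h\eta,$$
and the bracket is positive by (4.3). The exponential factor has modulus at most one and tends to one. Since $\pi_1=0$, we conclude that
$$h^{-2}\bar e_h\langle\psi\,\theta_h(c)K\rangle\to C\eta\,e^{i\omega_1s+i\omega_2\eta^2/2},$$
with $C\ne0$ and with a bound $C'|\eta|$ uniform in $h$. Here $\omega_1$ is real and, at $t_0$,
$$\omega_2=\pi_2+\partial_y^2c_*=\zeta a_1+\frac{\nu^2}{m_3}.$$

**Step 3: nondegeneracy.** Let $J=\nu^2/(\zeta a_1)$, so that $\omega_2=\nu^2(J+m_3)/(Jm_3)$. From (4.2) and $R'=1-\alpha(2\nu-\nu^2)$,
$$(J+m_3)'=\frac{(1-\alpha)\nu^2}{(1-\nu)(1-\alpha\nu)},\qquad(J+m_3)(T)=0 .$$
The derivative has a strict sign on $[0,T)$, so $\omega_2\ne0$. Dominated convergence and Fresnel's formula now give
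$$h^{-5}\Lambda_h(\theta_h)\to C''\int w_1\,d\xi\int w_2(p)\,\frac{p\,e^{-ip^2/(2\omega_2)}}{\mu(p)-i\omega_1}\,dp,\qquad C''\ne0 .$$
The limit is nonzero for narrow nonnegative bumps $w_1,w_2$. This proves (B.3). ∎

## Appendix F. Proof of Proposition 4.2

We use the standard martingale method. For $\alpha=1$, equation (2.1) is $(\partial_t+\mathcal S)(L^zg^z)=0$. With $\bar g=\langle Lg\rangle$, the conditions (2.2) and $B>0$ read $D(\bar g_x)=0$ and $\bar g_{xx}<0$. For (4.1) we have $\bar g=-e^{-x+Q(t,y)}$ with $Q$ quadratic in $y$. Hence $\pi=Q_y$ and $Q_t+\frac12Q_{yy}=0$.

**Step 1: construction.** Let $\Theta(x)=x-\varepsilon\theta(x)$, and let $\mathcal I$ be the inverse of $\Theta-\log\Theta'$. Then $\mathcal I-\mathrm{id}=O(\varepsilon)$ in $C_b^{k-1}$. Define
$$\Xi(t,y,w)=\mathbf E\big[\mathcal I\big(w+Q(t_0,y+W_{t_0-t})\big)\big].$$
We have $\Xi_w>0$. Locally, $\Xi-w-Q(t,y)$ and its derivatives of order at most $k-1$ are $O(\varepsilon)$. With $Y'=y+z(t_0-t)+W_{t_0-t}$, set
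$$\tilde\pi(t,\Xi,y)=\Xi_y,\qquad\tilde g^z(t,\Xi,y)=\mathbf E\big[g^z\big(t_0,\Theta(\Xi(t_0,Y',w)),Y'\big)\big].$$

For fixed $w$, both $\Xi$ and $L^z\tilde g^z(t,\Xi,y)$ are annihilated by $\partial_t+\frac12\partial_y^2$. The chain rule gives (2.1). The definition of $\mathcal I$ gives $\langle L\tilde g_x\rangle(t_0,\Xi,y)=e^{-w}$. Differentiating the heat representation of $\langle L\tilde g\rangle$ in $w$ then gives $\langle L\tilde g_x\rangle(t,\Xi,y)\,\Xi_w=e^{-w}\Xi_w$. Thus $\langle L\tilde g_x\rangle(t,\Xi,y)=e^{-w}$. Differentiating this identity in $y$ and in $w$ yields (2.2) and $B>0$.

**Step 2: estimates.** Tilt the law of $Y'$ by the weight $-g^z(t_0,w+Q(t_0,Y'),Y')$. For $t$ near $t_0$ the tilted law is Gaussian. Its mean is affine in $(y,z)$ with coefficients smooth in $t$, and its variance is a smooth function of $t$ alone. Writing $\tilde{\mathbf E}$ for its expectation,
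$$(\tilde c^z-c^z)(t,\Xi,y)=w+Q(t,y)-\Xi-\log\tilde{\mathbf E}\big[\Omega\big(w+Q(t_0,Y')\big)\big],$$
where $\Omega(x)=e^{x-\Theta(\mathcal I(x))}=1+O(\varepsilon)$ in $C_b^{k-1}$.

A derivative with respect to the variance costs two derivatives of the integrand. Hence the right side is $O(\varepsilon)$ uniformly in $z$, its spatial derivatives of order at most two are $O(\varepsilon(1+z^2))$, and its derivatives of order at most $k-1$ are $O(\varepsilon\,\mathrm{poly})$. These bounds persist after changing variables from $w$ to $x=\Xi$. Finally, $\tilde\pi-\pi=\Xi_y-Q_y=O(\varepsilon)$. So the solution is of class $k-1$, and (2.3) is $O(\varepsilon)$. ∎
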